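# Unit Subgradients of Distance Functions: Density and Nowhere Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez-Legaz's dual characterizations of oriented and farthest distance functions require a subgradient of norm one at every point. We ask whether this can be achieved by an arbitrarily small perturbation of a bounded closed convex set. For oriented distance functions, the sets with this property are dense in every separable reflexive space and nowhere dense in every nonreflexive Banach space. For farthest distance functions, they are dense in separable Hilbert space, but every infinite dimensional Banach space has an equivalent norm for which they are nowhere dense. In a Hilbert space, that norm can be uniformly smooth and arbitrarily close to the given one.

**Keywords:** Oriented distance function, farthest distance function, Fenchel subdifferential, reflexivity, remotal set.

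**2020 Mathematics Subject Classification:** 46B20, 46B10, 41A65.

## 1. Introduction

Let $X\neq\{0\}$ be a real Banach space, and let $\mathcal K$ be the family of its nonempty bounded closed convex subsets, with the Hausdorff distance $d_H$. Writing $d_C(x):=\inf_{c\in C}\|x-c\|$, the oriented and the farthest distance functions to $C\in\mathcal K$ are
$$\Delta_C:=d_C-d_{X\setminus C},\qquad F_C(x):=\sup_{c\in C}\|x-c\|.$$
Martínez-Legaz [10] describes such functions $f$ by two conditions. One concerns $\eta_f$, the positively homogeneous extension of the restriction of the conjugate $f^*$ to the dual unit sphere $S^*$. It is required to be convex and lower semicontinuous for oriented distances in a Hilbert space [10, Theorem 3.1], and finite and concave for farthest distances in $\mathbb R^n$ [10, Theorem 4.1]. The other condition is common to both theorems:

**(a)** $\partial f(x)\cap S^*\neq\emptyset$ for every $x\in X$.

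In finite dimensions, $\Delta_C$ and $F_C$ satisfy (a) by compactness. In infinite dimensions they need not. For
$$C:=\{x\in\ell_2:\|x\|\le3,\ x_n\le 1+1/n\ \ \forall n\},$$
formula (1) below gives $\Delta_C(te_n)=-1$ whenever $|t|\le1/n$, so $\partial\Delta_C(0)=\{0\}$. Thus the necessity of (a) in [10, Theorem 3.1] fails in $\ell_2$. Examples of this kind are familiar in approximation theory. Our question is whether (a) can be restored by an arbitrarily small change of $C$. Set
$$\mathcal O:=\{C\in\mathcal K:\Delta_C\text{ satisfies (a)}\},\qquad \mathcal F:=\{C\in\mathcal K:F_C\text{ satisfies (a)}\}.$$
We prove the following.

- The family $\mathcal O$ is dense if $X$ is separable and reflexive, and nowhere dense if $X$ is not reflexive (Theorem 3.1).
- The family $\mathcal F$ is dense if $X$ is a separable Hilbert space (Theorem 4.1).
- Every infinite dimensional $X$ has an equivalent norm for which $\mathcal F$ is nowhere dense. In a Hilbert space this norm can be uniformly smooth and almost Hilbertian (Theorem 4.2).

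So the symmetry between the two functions observed in [10] breaks down: for separable spaces, the density of $\mathcal O$ is unaffected by renorming, whereas that of $\mathcal F$ is not. We leave open the density statements for nonseparable spaces.

Condition (a) is closely tied to the existence of nearest and farthest points. The classical results on that subject, surveyed in [3], fix the set and treat most base points. For instance, a weakly compact set has farthest points from a residual set of base points [7]. Reich and Zaslavski [11] fix a compact set of base points and show that most $C\in\mathcal K$ have nearest points to all of them. De Blasi and Zhivkov [4] study the multiplicity of farthest points for typical convex sets in Hilbert space. Martín and Rao [9] prove that every infinite dimensional Banach space contains some $C\in\mathcal K$ that is not *remotal*, that is, that has no farthest point from some base point. Bardamov and Skvortsov [2] have recently constructed, in Hilbert spaces, nonconvex Chebyshev sets with bounded convex complement. Here we require existence at all base points simultaneously, and our counterexamples fill a dense open subset of $\mathcal K$. We know of no earlier published results of this form.

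We denote by $B$ and $B^*$ the closed unit balls of $X$ and $X^*$, and by $B(x,t)$ the closed ball with center $x$ and radius $t$. We write $\sigma_C(u):=\sup_{c\in C}\langle c,u\rangle$ and $\tau_C(u):=\inf_{c\in C}\langle c,u\rangle$. If $A\subseteq S^*\times\mathbb R$ and $D:=\{x:\langle x,u\rangle\le\beta\ \ \forall(u,\beta)\in A\}$, then
$$\Delta_D(x)=\sup_{(u,\beta)\in A}\{\langle x,u\rangle-\beta\}\qquad(x\in D),\tag{1}$$
because $B(x,t)\subseteq D$ exactly when $\langle x,u\rangle+t\le\beta$ on $A$. Consequently, for $C\in\mathcal K$,
$$\Delta_C(x)=\sup_{u\in S^*}\{\langle x,u\rangle-\sigma_C(u)\}\qquad(x\in X).\tag{2}$$
For $x\notin C$, formula (2) follows by separating $C$ from the open ball with center $x$ and radius $d_C(x)$, and the supremum is then attained. Since $\Delta_C\le0$ on $C$, (2) gives $\Delta_C^*=\sigma_C$ on $S^*$. Hence $\eta_{\Delta_C}=\sigma_C$ is always convex and continuous, and the unit subgradients of $\Delta_C$ at $x$ are the maximizers in (2). Moreover,
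$$\sup|\Delta_C-\Delta_D|=d_H(C,D),\qquad \sup|F_C-F_D|\le d_H(C,D).$$

Section 2 contains the lemmas common to both functions. Sections 3 and 4 treat the oriented and the farthest distance function, respectively.

## 2. Attainment of suprema in a real Banach space

Our first lemma gives both density results. The idea is to place each weak limit point of a set in the convex hull of finitely many new points, using displacements that tend weakly to zero.

**Lemma 2.1.** *Let $Y$ be a separable reflexive space, $Q\subseteq Y$ a closed convex set with nonempty interior, and $A\subseteq\operatorname{bd}Q$ a nonempty bounded set with weak closure $W$. For every $\varepsilon>0$ there is $A'\subseteq\operatorname{bd}Q$ such that*
$$A\subseteq A'\subseteq W\cup(A+\varepsilon B_Y)$$
*and every $\varphi\in Y^*$ attains its supremum on $A'$.*

*Proof.* The set $W$ is weakly compact and contained in $Q$. If it does not meet $\operatorname{int}Q$, take $A':=W$. Otherwise, let $M:=\operatorname{diam}A$. By the Lindelöf property, there are $w_j\in W$ and $\gamma_j,\rho_j>0$ $(j\in\mathbb N)$, with repetitions allowed, such that
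$$B(w_j,2\gamma_j)\subseteq Q,\qquad \rho_j\le\gamma_j/4,\qquad 2\rho_j+4M\rho_j/\gamma_j\le\varepsilon,$$
and the weakly compact sets $W_j:=W\cap B(w_j,\rho_j)$ cover $W\cap\operatorname{int}Q$.

Let $(\varphi_i)$ be dense in $Y^*$. The point $w_j$ is in the weak closure of
$$\{a\in A:|\varphi_i(a-w_j)|<1/j\ \ \forall i\le j\}.$$
By Mazur's theorem, this set has a finite subset $E_j$ whose convex hull contains a point $\bar a_j$ with $\|\bar a_j-w_j\|\le\rho_j$. Put $V_j:=E_j-\bar a_j$. For $v\in V_j$ and $i\le j$ we have $\|v\|\le M$ and $|\varphi_i(v)|\le2/j$. Thus
$$0\in\operatorname{conv}V_j,\qquad \lim_j\max_{v\in V_j}|\varphi(v)|=0\quad\forall\varphi\in Y^*.\tag{3}$$

Let $w\in W_j$ and $v=a-\bar a_j\in V_j$. The gauge $\mu$ of $Q-w$ is $1/\gamma_j$-Lipschitz, $\mu(a-w)=1$, and $\|v-(a-w)\|\le2\rho_j$. Hence $|\mu(v)-1|\le2\rho_j/\gamma_j\le1/2$. The ray $w+\mathbb R_+v$ therefore leaves $Q$ at
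$$e(w,v):=w+tv,\qquad t:=1/\mu(v)\le2,\quad |t-1|\le4\rho_j/\gamma_j.$$
In particular, $\|e(w,v)-a\|\le\varepsilon$. Define
$$A_j:=\{e(w,v):w\in W_j,\ v\in V_j\},\qquad A':=(W\cap\operatorname{bd}Q)\cup\bigcup_jA_j.$$
The required inclusions hold.

Fix $\varphi\in Y^*$. It attains its maximum $m_j$ on the weakly compact set
$$Q\cap\{w+tv:w\in W_j,\ v\in V_j,\ 0\le t\le2\},$$
which contains $W_j$ and $A_j$. Let $w+tv$ be a maximizer. If $\varphi(v)\ge0$, then $e(w,v)$ is also a maximizer. Otherwise, (3) gives $v'\in V_j$ with $\varphi(v')\ge0$, and $e(w,v')$ is a maximizer. So $m_j$ is attained on $A_j$.

Put $m:=\max_W\varphi$. By (3), $\limsup_jm_j\le m$. If some $m_j$ exceeds $m$, then the sequence $(m_j)$ has a largest term, which is the maximum of $\varphi$ on $A'$. If none does, then $\varphi\le m$ on $A'$. In that case, a maximizer of $\varphi$ on $W$ lies either in $W\cap\operatorname{bd}Q$ or in some $W_j$, and the latter gives $m_j=m$. Either way, $m$ is attained on $A'$. $\square$

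For the lower bounds we use three classical theorems.

- *Josefson–Nissenzweig* [5, Chapter XII]: if $\dim X=\infty$, then $S^*$ contains a weak\* null sequence.
- *James* [6]: if $X$ is not reflexive, there are $x_j\in B$ and $g_n\in B^*$ such that $\langle x_j,g_n\rangle$ equals $1/2$ for $n\le j$ and $0$ for $n>j$.
- *Simons* [12]: let $(\phi_j)$ be a uniformly bounded sequence of real functions on a set $E$, and suppose that every countable convex combination of them attains its supremum on $E$. Then
$$\sup_E\limsup_j\phi_j\ge\inf\Big\{\sup_E\phi:\phi\in\operatorname{conv}\{\phi_j\}\Big\}.$$

**Lemma 2.2.** *Let $X$ be nonreflexive and let $(v_n)$ be bounded in $X^*$. After changing the signs of some $v_n$, there are $y_j\in B$ and $g_n\in B^*$ such that*
$$\lim_n\langle y_j,g_n\rangle=0\ \ \forall j,\qquad \lim_j\langle y_j,g_n\rangle=-\tfrac12\ \ \text{and}\ \ \lim_j\langle y_j,v_n\rangle\le0\ \ \forall n.$$

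*Proof.* In James's theorem, take a subsequence $(y_j)$ of $(-x_j)$ along which every $v_n$ converges. Then adjust the signs. $\square$

The next lemma is a perturbed form of the standard use of Simons' inequality to produce a supremum that is not attained.

**Lemma 2.3.** *Let $u_n\in S^*$, $y_j\in B$, $w\in X^*$, $0<r<1$ and $\theta>0$ satisfy*

(i) $\limsup_n\langle z,u_n\rangle\le r\|z\|$ *for every $z\in X$;*

(ii) $\lim_n\langle y_j,u_n-w\rangle=0$ *for every $j$;*

(iii) $\limsup_j\langle y_j,u_n-w\rangle\le-\theta$ *for every $n$.*

*Put $p:=\sup_n\langle\cdot,u_n\rangle$. There is $\varepsilon_0>0$ such that $f:X\to\mathbb R$ violates* (a) *whenever, for some $x_0\in X$, $b\in\mathbb R$ and $s>0$,*
$$|f(x_0+h)-b-p(h)|\le\varepsilon_0s\qquad(\|h\|\le2s).$$

*Proof.* Choose $\varepsilon_0>0$ with $4\varepsilon_0<\theta\big(1-2\varepsilon_0/(1-r)\big)$. By translation and scaling, we may assume that $|f-p|\le\varepsilon_0$ on $2B$. Suppose that each $x\in B$ has a subgradient $u_x\in\partial f(x)\cap S^*$. For $\|h\|\le1$,
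$$\langle h,u_x\rangle\le f(x+h)-f(x)\le p(h)+2\varepsilon_0.$$
By separation, $\|u_x-k\|\le2\varepsilon_0$ for some $k$ in the weak\* closed convex hull of $\{u_n\}$.

Take a net of convex combinations of the $u_n$ that converges weak\* to $k$. Passing to a subnet, assume that the $n$-th coefficient converges to $\lambda_n$ for each $n$, and put $\mu:=1-\sum_n\lambda_n$. Splitting the combinations at an index $N$ and then letting $N\to\infty$, we obtain
$$\langle z,k\rangle\le\sum_n\lambda_n\langle z,u_n\rangle+\mu\limsup_n\langle z,u_n\rangle\qquad(z\in X).\tag{4}$$
By (i), $1-2\varepsilon_0\le\|k\|\le1-\mu(1-r)$, so $\mu\le2\varepsilon_0/(1-r)$. By (4), (ii) and (iii),
$$\limsup_j\langle y_j,k-w\rangle\le-(1-\mu)\theta.$$

Consider the uniformly bounded functions
$$\phi_j(x):=f(x)-\langle x,u_x\rangle+\langle y_j,u_x-w\rangle\qquad(x\in B).$$
Since $f(x)-\langle x,u_x\rangle\le f(0)\le\varepsilon_0$, we have
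$$\sup_B\limsup_j\phi_j\le3\varepsilon_0-\theta\big(1-2\varepsilon_0/(1-r)\big)<-\varepsilon_0.$$
Let $\sum_jt_j\phi_j$ be a countable convex combination, and put $y:=\sum_jt_jy_j\in B$. By the subgradient inequality, the combination attains its maximum $f(y)-\langle y,w\rangle$ at $x=y$. For finite combinations, (ii) gives $p(y)\ge\langle y,w\rangle$, so this maximum is at least $-\varepsilon_0$. This contradicts Simons' inequality. $\square$

## 3. The oriented distance function to a bounded subset of a real Banach space

In separable spaces, reflexivity decides whether $\mathcal O$ is dense or nowhere dense.

**Theorem 3.1.** *Let $X$ be a real Banach space.*

(1) *If $X$ is separable and reflexive, then $\mathcal O$ is dense in $\mathcal K$.*

(2) *If $X$ is not reflexive, then $\mathcal O$ is nowhere dense in $\mathcal K$.*

*Proof.* Sets with nonempty interior are dense in $\mathcal K$, and $\mathcal O$ is translation invariant. It is therefore enough to work near a set $C\in\mathcal K$ with $r_0B\subseteq C$ for some $r_0>0$. Put $R:=\sup_{c\in C}\|c\|$.

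(1) Give $X^*\times\mathbb R$ the maximum norm, and apply Lemma 2.1 to
$$Q:=B^*\times\mathbb R,\qquad A:=\{(u,\sigma_C(u)):u\in S^*\},$$
with $0<\varepsilon<r_0/(R+1)$. Let
$$D:=\{x:\langle x,u\rangle\le\beta\ \ \forall(u,\beta)\in A'\}.$$
The function $\sigma_C$ is weakly lower semicontinuous and $R$-Lipschitz, so $\sigma_C(u)\le\beta+(R+1)\varepsilon$ on $A'$. Since $\sigma_C\ge r_0$ on $S^*$ and $A\subseteq A'$,
$$\big(1-(R+1)\varepsilon/r_0\big)C\subseteq D\subseteq C.$$
Thus $D\to C$ as $\varepsilon\to0$.

For $x\in D$, the supremum in (1), taken over $A'$, is attained at some $(u,\beta)$. As $\sigma_D(u)\le\beta$, the functional $u$ is a maximizer in formula (2) for $D$. For $x\notin D$, a maximizer always exists. Hence $D\in\mathcal O$.

(2) Fix $0<\delta<1/2$. Choose $c\in C$, $w\in X^*$ and $\rho>0$ such that
$$r:=\|w\|+\rho<1,\qquad \langle c,w\rangle-\rho R>(1-\delta)R.$$
Take a weak\* null sequence $(v_n)$ in $S^*$ and apply Lemma 2.2. Choose $t_n\in(0,2]$ so that
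$$u_n:=w+\rho g_n+t_nv_n\in S^*.$$
The hypotheses of Lemma 2.3 hold with $\theta=\rho/2$. After discarding finitely many terms, $\langle c,u_n\rangle>(1-\delta)R$ for all $n$. Let $p$ and $\varepsilon_0$ be as in that lemma.

The point $x_0:=(1-\delta)c$ is interior to $C$. Choose $0<t<-\Delta_C(x_0)$ and define
$$C':=\{z\in C:p(z-x_0)\le t\}.$$
For $z\in(1-2\delta)C$ we have
$$\langle z,u_n\rangle\le(1-2\delta)R<(1-\delta)^2R<\langle x_0,u_n\rangle.$$
Hence $(1-2\delta)C\subseteq C'\subseteq C$, and $d_H(C,C')\le2\delta R$.

By (1), $\Delta_{C'}=\max\{\Delta_C,\ p(\cdot-x_0)-t\}$ on $C'$, and $C'$ contains $B(x_0,t)$. At $x_0$ the second term is strictly larger than the first. So there is $s>0$ such that
$$\Delta_{C'}(x_0+h)=p(h)-t\qquad(\|h\|\le2s).$$
By Lemma 2.3, no $D$ with $d_H(D,C')\le\varepsilon_0s$ belongs to $\mathcal O$. Since $\delta$ is arbitrary, $\mathcal O$ is nowhere dense. $\square$

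The theorem has a purely metric form. By a *convex body* we mean a member of $\mathcal K$ with nonempty interior.

**Corollary 3.2.** *For a separable real Banach space $X$, the following statements are equivalent:*

(1) *$X$ is reflexive.*

(2) *The convex bodies in which every interior point has a nearest boundary point are dense in $\mathcal K$.*

(3) *These bodies are dense in some nonempty open subset of $\mathcal K$.*

*Proof.* (1) $\Rightarrow$ (2) The sets $D\in\mathcal O$ constructed above are convex bodies. Let $x\in\operatorname{int}D$ and $u\in\partial\Delta_D(x)\cap S^*$. Choose $e\in B$ with $\langle e,u\rangle=1$, and put $t:=-\Delta_D(x)$. Then $x+te\in D$ and $\Delta_D(x+te)\ge0$, so $x+te$ is a nearest boundary point.

(2) $\Rightarrow$ (3) This is immediate.

(3) $\Rightarrow$ (1) If $x\in D$ has a nearest boundary point $b$, then a unit functional supporting the body $D$ at $b$ is a maximizer in formula (2). So the bodies in question belong to $\mathcal O$, and Theorem 3.1(2) applies. $\square$

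## 4. The farthest distance function to a bounded subset of a real Banach space

Here the answer depends on the norm. If $c$ is a farthest point of $C$ from $x$, then every unit functional norming $x-c$ belongs to $\partial F_C(x)$. Thus $\mathcal F$ contains all remotal members of $\mathcal K$.

**Theorem 4.1.** *If $X$ is a separable Hilbert space, then the remotal members of $\mathcal K$ are dense. In particular, $\mathcal F$ is dense.*

*Proof.* As in Asplund's work [1], we linearize the squared distance. Given $C\in\mathcal K$ and $\varepsilon>0$, apply Lemma 2.1 in $X\times\mathbb R$, with the maximum norm, to
$$Q:=\{(w,s):s\ge\|w\|^2\},\qquad A:=\{(c,\|c\|^2):c\in C\}.$$
Weak convergence together with convergence of norms implies norm convergence, so $W\cap\operatorname{bd}Q=A$. Therefore $A'=\{(e,\|e\|^2):e\in E\}$ for a set $E$ with $C\subseteq E\subseteq C+\varepsilon B$.

For every $x$, the functional $(w,s)\mapsto s-2\langle x,w\rangle$ attains its supremum on $A'$. This says that $E$ has a farthest point from $x$. The set $D:=\overline{\operatorname{conv}}\,E$ has the same farthest distance function as $E$, so it is remotal. Finally, $d_H(C,D)\le\varepsilon$. $\square$

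**Theorem 4.2.** *Every infinite dimensional real Banach space $(X,\|\cdot\|_0)$ has an equivalent norm $\|\cdot\|$ for which $\mathcal F$, and hence the family of remotal members of $\mathcal K$, is nowhere dense.*

*If $(X,\|\cdot\|_0)$ is a Hilbert space and $\Lambda>1$, then $\|\cdot\|$ can be chosen uniformly smooth and such that $\Lambda^{-1}\|\cdot\|_0\le\|\cdot\|\le\Lambda\|\cdot\|_0$.*

*Proof.* Write $X=\mathbb R\times Y$, where $Y$ is a closed hyperplane. In the Hilbert case, take the decomposition orthogonal. We construct a norm on $Y$ whose unit ball has infinitely many flat faces of a common size. Near a suitable base point, every small perturbation of a suitable set will have its farthest distances determined by these faces alone.

*Step 1: the norm.* In this step, norms of vectors and functionals refer to $\|\cdot\|_0$ until $|\cdot|$ is defined. There are a weak\* null sequence of unit functionals $v_n\in Y^*$ and vectors $a_n\in Y$ such that
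$$\|a_n\|_0\le M,\qquad\langle a_n,v_n\rangle=1,\qquad|\langle a_n,v_m\rangle|\le\tfrac14\quad(m\ne n).$$
In the Hilbert case, take $a_n=v_n$ orthonormal and $M=1$.

In general, start with a Josefson–Nissenzweig sequence $(v_n)$. For each finite dimensional subspace $Z\subseteq Y^*$ we have $\liminf_n d(v_n,Z)\ge1/2$. Indeed, if $\|v_n-f_n\|_0\le t$ with $f_n\in Z$ along a subsequence, we may assume that $f_n\to f$. Then $\|f\|_0\le t$ by weak\* lower semicontinuity, and so $1\le2t$. We can therefore pass inductively to a subsequence, choosing $a_n$ in the kernels of the preceding functionals with $\langle a_n,v_n\rangle=1$ and $\|a_n\|_0\le3$. Weak\* nullity allows us to require also that $|\langle a_m,v_n\rangle|\le1/4$ for $m<n$. Thus $M=3$ works.

Next choose $l_n$ in the unit ball of $Y^*$ as follows.

- If $Y$ is reflexive, fix a closed separable infinite dimensional subspace $L\subseteq Y$, and let the restrictions $l_n|_L$ be dense in the unit ball of $L^*$.
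- If $Y$ is not reflexive, take $l_n:=g_n$ from Lemma 2.2, changing the signs of $a_n$ and $v_n$ together.

Fix $0<\lambda\le1/8$ and put
$$\rho:=\frac{\lambda}{M},\qquad \kappa:=\frac{(1-\lambda)(1-2\lambda)}{M},\qquad u_n:=v_n+\rho l_n,\qquad b_n:=\frac{a_n}{\langle a_n,u_n\rangle}.$$
Then
$$\langle b_n,u_n\rangle=1,\qquad \kappa\|b_n\|_0\le1-2\lambda,\qquad |\langle b_n,u_m\rangle|\le\tfrac12\quad(m\neq n).$$
We use a standard Orlicz-type formula. Let $\psi:\mathbb R\to\mathbb R$ be an even convex $C^\infty$ function that vanishes on $[0,1-\lambda]$ and has $\psi(1)=1$. Let $|\cdot|$ be the gauge of $\{G\le1\}$, where
$$G(y):=\psi(\kappa\|y\|_0)+\sum_n\psi(\langle y,u_n\rangle).$$
Writing $q(y):=\max\{\kappa\|y\|_0,\ \sup_n|\langle y,u_n\rangle|\}$, we have $q\le|\cdot|\le q/(1-\lambda)$. So $|\cdot|$ is an equivalent norm on $Y$. With $r:=\lambda/2$, it satisfies
$$|y|=\langle y,u_n\rangle\quad\text{whenever }|y-b_n|\le r,\tag{5}$$
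$$|b_n+b_m|\le\frac{2-4\lambda}{1-\lambda}<2\quad(m\ne n),\tag{6}$$
$$\limsup_n|\langle y,u_n\rangle|\le\rho\|y\|_0<\tfrac12|y|\quad(y\neq0).\tag{7}$$
For (5), note that $\langle y,u_n\rangle\ge1-r$, while every other entry in $q(y)$ is at most $1-2\lambda+r\le(1-\lambda)(1-r)$. Hence $G(y/\langle y,u_n\rangle)=1$, which together with $|y|\ge q(y)$ gives (5). Inequality (6) follows from $q(b_n+b_m)\le2-4\lambda$, and (7) follows from $\rho/\kappa<1/2$. In particular, $b_n$ and $u_n$ have norm one for $|\cdot|$ and its dual norm, respectively. Define
$$\|(s,y)\|:=(s^2+|y|^2)^{1/2}.$$

In the Hilbert case,
$$\kappa\|y\|_0\le|y|\le\frac{1+\lambda}{1-\lambda}\|y\|_0,$$
and both constants tend to $1$ as $\lambda\to0$. The sum defining $G$ is locally finite. By Bessel's inequality, it has a uniformly bounded number of nonzero terms at points with $\|y\|_0\le2$, a region that contains the unit sphere of $|\cdot|$. On that sphere, $G=1$, $\langle y,G'(y)\rangle\ge1$, and $G'$ and $G''$ are bounded. By the implicit function theorem, $|\cdot|$ is $C^2$ away from the origin, with second derivative bounded on its unit sphere. It is therefore uniformly smooth, and so is $\|\cdot\|$.

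From now on, all metric notions on $X$ refer to $\|\cdot\|$.

*Step 2: modifying a given set.* Let $C\in\mathcal K$ and $\varepsilon>0$. After a translation, $0\in C$ and $s\ge-\varepsilon$ for every $(s,y)\in C$. For $R$ large, the point $x:=(R,0)$ satisfies $F_C(x)\le R+2\varepsilon$. Put
$$c_n:=(-3\varepsilon,-\varepsilon b_n),\qquad C':=\overline{\operatorname{conv}}\,(C\cup\{c_n:n\ge1\}).$$
Then $d_H(C,C')\le4\varepsilon$, and
$$T:=\|x-c_n\|=\big((R+3\varepsilon)^2+\varepsilon^2\big)^{1/2}=F_{C'}(x)\ge F_C(x)+\varepsilon.$$
It suffices to find a neighborhood of $C'$ that is disjoint from $\mathcal F$.

*Step 3: the nonreflexive case.* For $h=(s,y)$ with $\|h\|\le\varepsilon r$, the last inequality and (5) give
$$F_{C'}(x+h)=\sup_n\big((R+3\varepsilon+s)^2+(\varepsilon+\langle y,u_n\rangle)^2\big)^{1/2}.$$
Consequently,
$$F_{C'}(x+h)=T+\sup_n\langle h,U_n\rangle+O(\|h\|^2),$$
where $U_n:=(\alpha,\beta u_n)\in S^*$, $\alpha:=(R+3\varepsilon)/T$ and $\beta:=\varepsilon/T$.

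By (7), the $U_n$ satisfy (i) of Lemma 2.3 with the constant $(\alpha^2+\beta^2/4)^{1/2}<1$. By Lemma 2.2, they satisfy (ii) and (iii) for some $\theta>0$, with $w:=(\alpha,0)$ and a fixed small positive multiple of the vectors $(0,y_j)$. Let $\varepsilon_0$ be given by Lemma 2.3. Choose $s_0>0$ so small that the expansion is valid for $\|h\|\le2s_0$, with error at most $\varepsilon_0s_0/2$. Then no $D$ with $d_H(D,C')\le\varepsilon_0s_0/2$ belongs to $\mathcal F$.

In the remaining steps, $X$ is reflexive.

*Step 4: locating the almost farthest points.* By (6), there is $0<\xi\le\varepsilon$ such that
$$\|(x-c_n)+(x-c_m)\|\le2T-2\xi\qquad(m\ne n).$$
Let $c=\sum_{n\ge0}t_nc_n$ be a finite convex combination with $c_0\in C$, and let $U\in S^*$ norm $x-c$. The numbers $T-\langle x-c_n,U\rangle$ are nonnegative, and their weighted average is $T-\|x-c\|$. The one with $n=0$ is at least $\xi$, and at most one of the others is smaller than $\xi$. Thus $1-t_n\le(T-\|x-c\|)/\xi$ for some $n\ge1$. By continuity,
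$$\inf_{n\ge1}\|c-c_n\|\le\frac{\operatorname{diam}C'}{\xi}\,\big(T-\|x-c\|\big)\qquad(c\in C').$$

It follows that there is $0<\delta_0<\varepsilon r/2$ with the following property. If $d_H(D,C')\le\delta_0$ and $z\in B(x,\delta_0)$, then every $e\in D$ with $\|z-e\|\ge F_D(z)-\delta_0$ belongs to one of the nonempty sets
$$D_n:=D\cap B(c_n,\varepsilon r/2).$$
Hence
$$F_D=\sup_nF_{D_n}\quad\text{on }B(x,\delta_0).\tag{8}$$
For $z=(s,y)\in B(x,\delta_0)$ and $e=(s',y')\in D_n$, we have $|y-y'-\varepsilon b_n|<\varepsilon r$. So (5) gives
$$\|z-e\|=\big((s-s')^2+\langle y-y',u_n\rangle^2\big)^{1/2}.\tag{9}$$
On $B(x,\delta_0)$, the function $F_{D_n}$ is thus a Lipschitz function of $s$ and $\langle y,u_n\rangle$. In particular, it is weakly continuous there.

*Step 5: a point at which (8) is not attained.* For $y\in L$ we have $\limsup_n\langle y,u_n\rangle=\rho\|y\|_0$. If $d_H(D,C')\le\delta$, it follows that
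$$F_D(R,y)\ge\big((R+3\varepsilon)^2+(\varepsilon+\rho\|y\|_0)^2\big)^{1/2}-\delta\qquad(y\in L).$$
We can therefore fix $0<\delta\le\delta_0$ so small that, for every such $D$, the set
$$K:=\{y\in L:F_D(R,y)\le\ell\},\qquad \ell:=T+2\delta,$$
is contained in $\{|y|<\delta_0\}$. Fix such a $D$. The set $K$ is convex and weakly compact, and $F_D(R,0)<\ell$.

We now adapt the category argument of Lindenstrauss and Phelps [8]. Suppose that the supremum in (8) is attained at $(R,y)$ for every $y\in K$. Then $K$ is the union of the countably many weakly closed sets
$$K_n:=\{y\in K:F_{D_n}(R,y)=\ell\},\qquad K^m:=\{y\in K:F_D(R,y)\le\ell-1/m\}.$$
By Baire's theorem, one of them contains a nonempty relatively weakly open subset $O$ of $K$.

Moving a point of $O$ slightly towards the origin gives a point of $O$ where $F_D(R,\cdot)<\ell$. This point belongs to no $K_n$. On the other hand, $L$ is infinite dimensional, so every weak neighborhood of a point of $O$ contains a line through that point. Following such a line to the boundary of $K$ gives a point of $O$ where $F_D(R,\cdot)=\ell$. This point belongs to no $K^m$. The contradiction shows that some $z_0$ with $\|z_0-x\|<\delta_0$ satisfies
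$$F_{D_n}(z_0)<F_D(z_0)\quad\forall n.\tag{10}$$

*Step 6: there is no unit subgradient at $z_0$.* By (9), for $e\in D_n$ the derivative of $\|\cdot-e\|$ at an interior point of $B(x,\delta_0)$ has the form $(\alpha,\beta u_n)$, where
$$\alpha^2+\beta^2=1,\qquad\beta\ge\beta_0:=\frac{\varepsilon(1-r)}{T+\varepsilon r}.$$
Put $\gamma:=(1-3\beta_0^2/4)^{1/2}<1$, and let $h=(s,y)\in X$. By (7), there is $N$ such that $|\langle y,u_n\rangle|\le|y|/2$ for $n>N$. For these $n$, each of the above derivatives takes a value at most $\gamma\|h\|$ at $h$. By (8), (10) and the mean value theorem, all sufficiently small $t>0$ satisfy
$$F_D(z_0+th)=\sup_{n>N}F_{D_n}(z_0+th)\le F_D(z_0)+\gamma t\|h\|.$$
Hence $\partial F_D(z_0)\subseteq\gamma B^*$. Thus no $D$ with $d_H(D,C')\le\delta$ belongs to $\mathcal F$. $\square$

**Remark 4.3.** By Theorem 4.1, the change of norm in Theorem 4.2 cannot be omitted. In a reflexive space, every $C\in\mathcal K$ still has farthest points from a residual set of base points [7]; it is the requirement "for every $x$" in (a) that fails. Our norm is not strictly convex, and we do not know whether a uniformly convex example exists.

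We finish by returning to both conditions of [10].

**Corollary 4.4.** *Equip $\ell_2$ with an equivalent norm, and give $\{\Delta_C:C\in\mathcal K\}$ and $\{F_C:C\in\mathcal K\}$ the uniform distance.*

(1) *For every equivalent norm, the functions satisfying the two conditions of* [10, Theorem 3.1] *are dense in the first family.*

(2) *For the usual norm, the functions satisfying the two conditions of* [10, Theorem 4.1] *are dense in the second family. For some uniformly smooth norms arbitrarily close to the usual one, they are nowhere dense, although $\eta_f$ is finite and concave for every member of the family.*

*Proof.* Statement (1) follows from Theorem 3.1, since $\eta_{\Delta_C}=\sigma_C$ and $C\mapsto\Delta_C$ is an isometry.

For (2), let the norm be uniformly smooth and let $u\in S^*$. The inequality $F_C(x)\ge\langle x,u\rangle-\tau_C(u)$ gives $F_C^*(u)\le\tau_C(u)$. Choose a unit vector $e$ with $\langle e,u\rangle=1$. As $t\to\infty$,
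$$\|te-c\|=t-\langle c,u\rangle+o(1)$$
uniformly for $c\in C$. Hence $t-F_C(te)\to\tau_C(u)$, and so $F_C^*(u)=\tau_C(u)$. Thus $\eta_{F_C}=\tau_C$ is finite and concave, and $C\mapsto F_C$ is an isometry. Theorems 4.1 and 4.2 complete the proof. $\square$
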